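# The Graph of the Inverse Spatial-Sign Covariance Matrix and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial-sign estimators of a sparse precision matrix are usually justified by approximating the shape matrix with a multiple of the spatial-sign covariance matrix $S$. We ask instead which graph $S^{-1}$ itself encodes, and show that it can be nearly correct when that approximation fails. For elliptical distributions with bounded marginal scales, we determine the exact order of the largest spurious partial correlation. If the first $k$ principal components leave a fixed fraction of the trace unexplained, this order is $1$, $1/\log p$, $p^{-1/2}$, $p^{-1}$, $p^{-3/2}$ and $p^{-2}\log p$ for $k=0,\dots,5$, and $p^{-2}$ for all $k\ge6$. Neither sparsity nor a bounded condition number is needed. It follows that the SCLIME and SGLASSO estimators remain consistent up to scale in the presence of eigenvalues of order $p$. For thresholded SCLIME, the $p^{-1/2}$ term in the known condition for graph recovery becomes $p^{-2}$, and this order is sharp.

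## 1 Introduction

The zeros of a precision matrix mark the pairs of variables with zero partial correlation. When the dimension $p$ is large, they are commonly estimated by the graphical lasso (Yuan and Lin, 2007) or by CLIME (Cai, Liu and Luo, 2011). The resulting graph remains meaningful for elliptical distributions (Vogel and Fried, 2011). However, both methods start from the sample covariance matrix, which is unreliable under heavy tails.

One remedy is to scale each centred observation to unit length. The second moment $S$ of the resulting spatial sign does not depend on the radial distribution. Öllerer and Croux (2015) used a version of this matrix in the graphical lasso. Lu and Feng (2025) inserted it directly into both programs and named the estimators SCLIME and SGLASSO. Their analysis assumes that the shape matrix $\Lambda$ has bounded eigenvalues and rests on the bound $\|pS-\Lambda\|_\infty=O(p^{-1/2})$. Their error bounds, and the edge strength they require, therefore have order $\sqrt{\log p/n}+p^{-1/2}$. The same extra term appears in the account of Feng (2026).

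More is known about the bias of $S$. Dürre, Tyler and Vogel (2016) expressed its eigenvalues as one-dimensional integrals, and their formula is our starting point. For bounded spectra, Li, Wang, Yao and Zhou (2022) obtained the term of order $1/p$ in $pS-\Lambda$; see also Elmerraji, Spall and Díaz (2026). Inverting that expansion shows that the sign transformation adds a small ridge to the precision matrix. A similar ridge form is known for expected random projections when the stable rank is large (Dereziński et al., 2020). These approximations do not cover an eigenvalue of order $p$, such as a market factor in stock returns. Xu, Ma, Wang and Feng (2025) treat such factors through $pS\approx\Lambda$, but Example 3 below shows that this relation can fail there.

In this paper we ask how large a partial correlation the sign transformation can create between two non-adjacent variables. To our knowledge, this question has not been studied. We give matching upper and lower bounds, which depend on how many principal components are needed to exhaust the trace. Spurious partial correlations vanish uniformly as soon as the share of the first component stays below one. They are $O(p^{-2})$ as soon as the joint share of the first six stays below one. A bounded spectrum brings no further improvement. The proof writes $S^{-1}$ as a concave function of the precision matrix and compares that function with a tangent line. An affine function creates no edges, so only the curvature matters.

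We then return to the estimators of Lu and Feng, which we leave unchanged. We remove the upper bound on the eigenvalues from their theory and reduce the dimension term in their rates. Graph recovery and Fisher's discriminant rule serve as applications.

Section 2 states the main results and Section 3 gives the applications. Section 4 contains three analytic examples, and Section 5 concludes. The proofs are in the Appendix.

*Notations.* For a vector, $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise norms and $\|\cdot\|_{L_1}$ is the largest absolute column sum. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. We write $A\preceq B$ if $B-A$ is positive semidefinite. Scalar functions act on symmetric matrices through their eigenvalues. For $A\succ0$ and $i\ne j$, put $\rho_{ij}(A)=-A_{ij}/\sqrt{A_{ii}A_{jj}}$. The matrix $A_m(\varrho)=(\varrho^{|i-j|})_{i,j\le m}$ is the autoregressive correlation matrix, whose inverse is tridiagonal. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters $k,M,\psi,\zeta,\delta$ introduced below.

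## 2 Method

### 2.1 Setting

Let $X_1,\dots,X_n$ be independent copies of
$$X=\mu+r\Lambda^{1/2}u\in\mathbb R^p,\qquad p\ge3,$$
where $u$ is uniform on the unit sphere and $r>0$ is independent of $u$. The shape matrix $\Lambda\succ0$ has trace $p$ and eigenvalues $\ell_1\ge\dots\ge\ell_p$. The precision matrix is $V=\Lambda^{-1}$, and the partial correlations are $\rho_{ij}(V)$. With $U(x)=x/\|x\|$ and $U(0)=0$, the spatial-sign covariance matrix is
$$S=\mathbb E\,U(X-\mu)U(X-\mu)^\top=\mathbb E\,\frac{ZZ^\top}{\|Z\|^2},\qquad Z\sim N(0,\Lambda).$$

Define
$$\phi(t)=\mathbb E e^{-t\|Z\|^2/2}=\prod_{j=1}^p(1+t\ell_j)^{-1/2},\qquad \kappa=\frac p2\int_0^\infty\phi(t)\,dt,$$
and let $W>0$ be a random variable with density proportional to $\phi$. We have
$$\|z\|^{-2}=\frac12\int_0^\infty e^{-t\|z\|^2/2}dt,\qquad \mathbb E\big[ZZ^\top e^{-t\|Z\|^2/2}\big]=\phi(t)(V+tI)^{-1}.$$
Hence $pS=\kappa\,\mathbb E(V+WI)^{-1}$, which is the matrix form of the eigenvalue formula in Proposition 3 of Dürre, Tyler and Vogel (2016). Our object of study is
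$$K:=\kappa\,(pS)^{-1}=g(V),\qquad g(\omega)=\frac1{\mathbb E(\omega+W)^{-1}}.\tag{1}$$
Note that $\rho_{ij}(K)=\rho_{ij}(S^{-1})$.

### 2.2 Estimators

Let $\hat\mu$ minimize $\sum_i\|X_i-m\|$ over $m$, and put $\hat S=n^{-1}\sum_iU(X_i-\hat\mu)U(X_i-\hat\mu)^\top$. The SCLIME estimator of Lu and Feng (2025) first solves
$$\min\|\Theta\|_1\quad\text{subject to}\quad\|p\hat S\Theta-I\|_\infty\le\lambda_n.$$
The symmetric matrix $\hat V_{\rm SCLIME}$ then keeps whichever of $\Theta_{ij}$ and $\Theta_{ji}$ is smaller in modulus. Their second estimator is
$$\hat V_{\rm SGLASSO}=\arg\min_{\Theta\succ0}\big\{\operatorname{tr}(p\hat S\Theta)-\log\det\Theta+\lambda_n\|\Theta\|_1\big\}.$$
With $S$ in place of $\hat S$ and $\lambda_n=0$, both return $(pS)^{-1}$.

### 2.3 Theoretical Results

Our first result holds for every shape matrix. For $x>0$, set
$$f_x=\frac{g(x)}{x+W},\qquad v_x=\operatorname{Var}(f_x),\qquad a_x=\mathbb E(f_x^2W).$$

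**Theorem 1.** *(a) We have $K\succeq V$. For every $x>0$,*
$$K=(1+v_x)V+a_xI-N_x,\qquad 0\preceq N_x\preceq v_x(V-2xI+x^2\Lambda).$$

*(b) If $p\ge5$ and $\bar w=\mathbb EW$, then $K=V+\bar wI-R$, where*
$$0\preceq R\preceq\bar wI,\qquad \operatorname{tr}R\le4\bar w,\qquad \bar w\le\frac{2}{p-4}\cdot\frac{\operatorname{tr}V}{p}.$$

The proof is in Section 6.1.1. By part (b), all spurious edges come from a single matrix of trace norm $O(p^{-2}\operatorname{tr}V)$. If the diagonal entries of $V$ are comparable, part (b) also shows that every partial correlation is correct to $O(1/p)$, whatever the spectrum. For standardized variables, however, the $V_{ii}$ can differ greatly. We therefore work with the following classes.

**Assumption 1** (Unexplained trace). For a fixed integer $k\ge0$ and fixed $M\ge1$ and $0<\psi<1/(k+1)$, the shape matrix belongs to
$$\mathcal C_k=\Big\{\Lambda\succ0:\ \operatorname{tr}\Lambda=p,\ \ \max_i\Lambda_{ii}\le M,\ \ \ell_{k+1}+\dots+\ell_p\ge\psi p\Big\}.$$

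The class $\mathcal C_0$ contains all nonsingular correlation matrices. Every $\mathcal C_k$ allows eigenvalues of order $p$ and eigenvalues arbitrarily close to zero. Define two rates as follows.

| $k$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|---|---|
| $\alpha_k$ | $1$ | $1/\log p$ | $p^{-1/2}$ | $p^{-1}\log p$ | $p^{-1}$ | $p^{-1}$ | $p^{-1}$ |
| $\beta_k$ | $1$ | $1/\log p$ | $p^{-1/2}$ | $p^{-1}$ | $p^{-3/2}$ | $p^{-2}\log p$ | $p^{-2}$ |

**Theorem 2.** *Fix $k,M,\psi$ as in Assumption 1, and let $p$ be sufficiently large.*

*(a) For every $\Lambda\in\mathcal C_k$ and all $i\ne j$,*
$$|\rho_{ij}(S^{-1})-\rho_{ij}(V)|\le C\big\{\alpha_k|\rho_{ij}(V)|+\beta_k\big\}.$$

*(b) There is a correlation matrix in $\mathcal C_k$, whose graph is a disjoint union of paths, for which the left side is at least $c\alpha_k$ at one edge and at least $c\beta_k$ at one non-edge.*

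*In particular,*
$$\sup_{\Lambda\in\mathcal C_k}\ \max_{i\ne j:\,V_{ij}=0}|\rho_{ij}(S^{-1})|\asymp\beta_k,\qquad \sup_{\Lambda\in\mathcal C_k}\ \max_{i\ne j}|\rho_{ij}(S^{-1})-\rho_{ij}(V)|\asymp\alpha_k.$$

This is our main result, and it is proved in Section 6.1.2. The larger error $\alpha_k$ only rescales existing partial correlations. New edges are created at the smaller order $\beta_k$. The theorem also covers the multivariate Kendall's tau matrix, whose population value under this model is $S$.

*Remark.* The spectral part of Assumption 1 can be certified from $S$. Let $P$ project onto the last $p-k$ eigenvectors of $\Lambda$, and put $\psi'=\operatorname{tr}(P\Lambda)/p$. Since $\phi(t)\le(1+pt)^{-1/2}$, Markov's inequality gives $\mathbb P(\|Z\|^2\le yp)\le\sqrt{ey}$. Thus $\operatorname{tr}(PS)\le\sqrt{ey}+\psi'/y$ for all $y>0$. Taking $y=\psi'^{2/3}$ shows that the $p-k$ smallest eigenvalues of $S$ sum to at most $3\psi'^{1/3}$.

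Spurious edges also occur in well-conditioned models.

**Theorem 3.** *(a) If $\ell_1\le L$ for a fixed $L$, then $\kappa=1+O(p^{-1})$, $\bar w=2/p+O(p^{-2})$, and*
$$\Big\|(pS)^{-1}-\kappa^{-1}(V+\bar wI)+\frac4{p^2}\Lambda\Big\|_{\rm op}=O(p^{-3}).$$
*The implied constants depend only on $L$.*

*(b) For any $p\ge3$, suppose that all $\rho_{ij}(V)$ are nonnegative. Then $\rho_{ij}(S^{-1})>0$ if $i$ and $j$ are joined by a path in the graph of $V$, and $\rho_{ij}(S^{-1})=0$ otherwise.*

The proof is in Section 6.1.3. In part (a), the spurious entry at a non-edge is $-4\Lambda_{ij}/p^2+O(p^{-3})$. In part (b), the exact graph of $S^{-1}$ is the transitive closure of the true graph.

We turn to the estimators. Let $n,p\to\infty$ and write $\epsilon_n=\sqrt{\log p/n}$. The quantities $T,s_0,d$ below may grow.

**Assumption 2** (Sparsity).

(a) (SCLIME) $\|V\|_{L_1}\le T$ and $\max_j\sum_i|V_{ij}|^q\le s_0$ for some $0\le q<1$, with $0^0=0$.

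(b) (SGLASSO) $\|V\|_{\rm op}\le T$, each row of $V$ has at most $d$ nonzero entries, and $Td\epsilon_n\to0$.

**Assumption 3** (Sampling). Assumption 1 holds with some $k\ge6$, and $\log p=o(n^{(k-3)/(k+1)})$. Moreover, $\mathbb Er^{-4}\le\zeta(\mathbb Er^{-1})^4<\infty$ for a fixed $\zeta$.

The condition on $r$ follows from Assumption 3(1) of Lu and Feng (2025), and no positive moment of $r$ is needed. If $T$ is bounded, then $\ell_p\ge1/T$, so the spectral part of Assumption 1 holds for every fixed $k$. In that case it is enough that $\max_i\Lambda_{ii}$ is bounded and $\log p=O(n^{\gamma})$ for some $\gamma<1$.

**Theorem 4.** *Suppose Assumptions 2(a) and 3 hold, and fix $\delta>0$. There are deterministic $c_*\in[c,C]$ and $a_*\in[0,C/p]$, and a constant $C_0$, with the following property. If $\lambda_n=C_0T\epsilon_n$, then for large $n$, with probability at least $1-\delta$,*
$$\|\hat V_{\rm SCLIME}-c_*V-a_*I\|_\infty\le t_n:=C\Big(T^2\sqrt{\frac{\log p}n}+\frac T{p^2}\Big),$$
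$$\|\hat V_{\rm SCLIME}-c_*V\|_{\rm op}\le\|\hat V_{\rm SCLIME}-c_*V\|_{L_1}\le C\Big(s_0t_n^{1-q}+\frac Tp\Big).$$

The proof is in Section 6.2.1. The stochastic terms are those of Gaussian CLIME, including the dependence on $T$. If $\ell_1$ is bounded, then $c_*=1+O(1/p)$, so the estimator targets $V$ itself.

For SGLASSO we use the symmetrized Stein loss $\mathcal L(A,B)=\operatorname{tr}(AB^{-1}+BA^{-1}-2I)$.

**Theorem 5.** *Suppose Assumptions 2(b) and 3 hold, and fix $\delta>0$. Then $1\le\kappa\le C$. There is a constant $C_0$ such that, if $\lambda_n=C_0\epsilon_n$, then for large $n$, with probability at least $1-\delta$,*
$$\frac1p\,\mathcal L(\hat V_{\rm SGLASSO},\kappa^{-1}V)\le C\Big(\frac{T^2d\log p}n+\frac{\operatorname{tr}\Lambda^2}{p^3}\Big).$$

The proof, given in Section 6.2.2, uses no irrepresentability condition. The last term is at most $1/p$, and it has order $p^{-2}$ for a bounded spectrum. Unlike the bounds of Lu and Feng, Theorems 4 and 5 are stated at a fixed confidence level.

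## 3 Application

### 3.1 Elliptical Graphical Model

The factor $c_*$ and the ridge $a_*I$ do not change the signed graph. Let $\theta_{\min}$ be the smallest $|V_{ij}|$ over the edges. Let $\tilde V$ be obtained from $\hat V_{\rm SCLIME}$ by setting to zero all entries of modulus at most $t_n$.

**Theorem 6.** *In the setting of Theorem 4, suppose that $\theta_{\min}>2t_n/c_*$. Then, with probability at least $1-\delta$, we have $\operatorname{sgn}\tilde V_{ij}=\operatorname{sgn}V_{ij}$ for all $i\ne j$.*

The proof is in Section 6.2.1. For bounded $T$, the required edge strength has order $\sqrt{\log p/n}+p^{-2}$. The Gaussian order is therefore retained up to $n\asymp p^4\log p$, whereas the earlier bound retains it up to $n\asymp p\log p$. Example 2 shows that the term $p^{-2}$ cannot be replaced by one of smaller order.

### 3.2 Linear Discriminant Analysis

Consider two elliptical populations that differ only in their centres, and let $\mu_d\neq0$ be half the difference of the centres. A linear rule through the midpoint with direction $w$ has an error rate that is nonincreasing in
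$$J(w)=\frac{w^\top\mu_d}{\sqrt{w^\top\Lambda w}}.$$
Fisher's direction $V\mu_d$ maximizes $J$. The population version of the spatial-sign rule uses $S^{-1}\mu_d$ instead.

**Theorem 7.** *Suppose Assumption 1 holds with $k\ge4$ and $\mu_d$ has at most $s$ nonzero entries. Then $J(S^{-1}\mu_d)>0$ and*
$$1-\frac{J(S^{-1}\mu_d)^2}{J(V\mu_d)^2}\le C\Big(\frac sp\Big)^2.$$

The proof is in Section 6.1.4. The bias of $S$ is thus asymptotically harmless for this rule whenever $s=o(p)$, even with eigenvalues of order $p$.

## 4 Examples

**Example 1.** Model III in the simulations of Lu and Feng (2025) is $\Lambda=A_p(0.6)$. By Theorem 3(b), every entry of $S^{-1}$ is nonzero. By Theorem 3(a), the largest spurious entry of $(pS)^{-1}$ has modulus $1.44\,p^{-2}+O(p^{-3})$.

**Example 2.** Take Gaussian data with $\Lambda=\operatorname{diag}\{A_2(p^{-2}/2),A_3(1/2),I_{p-5}\}$. Here $(1,2)$ is an edge and $(3,5)$ is not. Theorem 3(a) gives
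$$[(pS)^{-1}]_{12}=-\tfrac12p^{-2}+O(p^{-3}),\qquad [(pS)^{-1}]_{35}=-p^{-2}+O(p^{-3}).$$
Fix a large $p$, and let $n\to\infty$ with $\lambda_n\to0$. Since $\hat S\to S$ (Dürre, Vogel and Tyler, 2014), every feasible point of the SCLIME program tends to $(pS)^{-1}$. With probability tending to one, no threshold recovers the graph.

**Example 3.** Let $\Gamma$ be the Laplacian of a 3-regular expander on $p$ vertices, and let $\Lambda\propto(\Gamma+I/p)^{-1}$. The matrix $(\Gamma+I/p)^{-1}$ has eigenvalue $p$ at the constant vector $\mathbf 1$. Its other eigenvalues are bounded away from zero and infinity. Hence $\max_i\Lambda_{ii}$ and $\|V\|_{L_1}$ are bounded, and $V$ has four nonzero entries per row. Theorem 2(a) applies with $k=6$, and so do Theorems 4–6 under their sampling conditions.

The covariance approximation nevertheless fails. Along a subsequence, $\ell_1/p\to\gamma\in(0,1)$. With $G\sim N(0,1)$, the law of large numbers and Jensen's inequality give
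$$\|pS-\Lambda\|_\infty\ge\frac{\mathbf 1^\top(\Lambda-pS)\mathbf 1}{p^2}\longrightarrow\gamma-\mathbb E\frac{\gamma G^2}{\gamma G^2+1-\gamma}>0.$$
Rescaling $S$ does not help, because $pS$ and $\Lambda$ have the same trace. The entrywise error in the shape matrix stays bounded away from zero, while all spurious partial correlations are $O(p^{-2})$.

## 5 Conclusion

The inverse spatial-sign covariance matrix is a rescaled precision matrix plus a ridge, minus a positive semidefinite remainder. We determined the worst-case size of the edges that this remainder creates in every class $\mathcal C_k$. This justifies SCLIME and SGLASSO in models where $pS$ is far from the shape matrix.

The population results cover all $k$, but the sampling results were proved only for $k\ge6$. For small $k$ the weight $p/\|Z\|^2$ can be heavy-tailed, and the sampling rates in that range remain open. We have also not studied support recovery by SGLASSO.

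## 6 Appendix

### 6.1 Appendix A: Population Proofs

**Lemma 1.** *For all $\omega,x>0$, we have $g(\omega)\ge\omega$ and*
$$0\le(1+v_x)\omega+a_x-g(\omega)\le v_x\frac{(\omega-x)^2}{\omega}.\tag{2}$$
*If $Y,Y'$ are independent copies of $(\omega+W)^{-1}$, then*
$$-g''(\omega)=\frac{\mathbb E\{YY'(Y-Y')^2\}}{(\mathbb EY)^3}>0.\tag{3}$$

*Proof.* The first claim holds because $W>0$. By the Cauchy–Schwarz inequality,
$$g(\omega)=\min\{\mathbb E[h^2(\omega+W)]:\mathbb Eh=1\},$$
and the minimum is attained at $h=f_\omega$. The choice $h=f_x$ gives the left inequality in (2).

Put $\eta=f_\omega-f_x$. Since $\mathbb E\eta=0$ and $f_x(x+W)$ is constant,
$$\mathbb E[f_x\eta(\omega+W)]=(\omega-x)\,\mathbb E[(f_x-1)\eta].$$
Expanding $g(\omega)=\mathbb E[(f_x+\eta)^2(\omega+W)]$ therefore yields
$$g(\omega)\ge(1+v_x)\omega+a_x-2|\omega-x|\sqrt{v_x\mathbb E\eta^2}+\omega\,\mathbb E\eta^2.$$
Minimizing over the value of $\mathbb E\eta^2$ proves the right inequality.

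Finally, differentiating $g=1/\mathbb EY$ twice gives $-g''=2\{\mathbb EY\,\mathbb EY^3-(\mathbb EY^2)^2\}/(\mathbb EY)^3$, which is (3). ∎

**Lemma 2.** *If $\Lambda\in\mathcal C_k$, then*
$$e^{-pt/2}\le\phi(t)\le C(1+pt)^{-(k+1)/2}.\tag{4}$$
*For $k\ge2$, we have $1\le\kappa\le C$, $\mathbb E\min(W,1)\le C\alpha_k$ and $\mathbb E\min(W,1)^2\le C\beta_k$. For $k\ge4$, we also have $\bar w\le C/p$.*

*Proof.* The lower bound in (4) follows from $1+y\le e^y$.

Let $e_{k+1}$ be the elementary symmetric polynomial of degree $k+1$ in the $\ell_j$. Then $(k+1)!\,e_{k+1}$ is the sum of $\ell_{j_0}\cdots\ell_{j_k}$ over ordered tuples of distinct indices. Sum over one index at a time. Each sum omits at most $k$ eigenvalues, so it is at least $\psi p$. Hence
$$\phi(t)^{-2}\ge1+t^{k+1}e_{k+1}\ge1+\frac{(\psi pt)^{k+1}}{(k+1)!},$$
which proves (4).

The bounds on $\kappa$ follow by integration. In particular, the density of $W$ is at most $Cp(1+pt)^{-(k+1)/2}$. For $k\ge2$ and $j=1,2$, this gives
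$$\mathbb E\min(W,1)^j\le Cp^{-j}\int_0^py^j(1+y)^{-(k+1)/2}dy+Cp^{-(k-1)/2}.$$
The right side has order $p^{-(k-1)/2}$ if $k<2j+1$, order $p^{-j}\log p$ if $k=2j+1$, and order $p^{-j}$ if $k>2j+1$. These are the rates $\alpha_k$ for $j=1$ and $\beta_k$ for $j=2$. For $k\ge4$ and $j=1$, the integral converges on $(0,\infty)$, so $\bar w\le C/p$. ∎

#### 6.1.1 Proof of Theorem 1

Part (a) is Lemma 1 applied to the eigenvalues of $V$.

For part (b), Jensen's inequality gives $g(\omega)\le\omega+\bar w$. Together with $g(\omega)\ge\omega$, this shows that $0\preceq R\preceq\bar wI$. Next,
$$g(\omega)-\omega=g(\omega)\,\mathbb E\frac W{\omega+W}\ge\mathbb E\frac{\omega W}{\omega+W}=\bar w-\mathbb E\frac{W^2}{\omega+W}.$$
Writing $h(t)=\operatorname{tr}(V+tI)^{-1}$, we obtain $\operatorname{tr}R\le\mathbb E[W^2h(W)]$.

We have $\phi'=-h\phi/2$, and $\phi(t)=O(t^{-5/2})$ at infinity. Integration by parts gives
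$$\mathbb E[Wh(W)]=2,\qquad\mathbb E[W^2h(W)]=4\bar w.$$
This proves the trace bound.

Let $\bar v=\operatorname{tr}V/p$. Jensen's inequality gives $(\bar v+t)h(t)\ge p$. Therefore
$$p\bar w\le\mathbb E[W(\bar v+W)h(W)]=2\bar v+4\bar w,$$
which is the last claim. ∎

#### 6.1.2 Proof of Theorem 2

Part (a) is trivial for $k=0$.

**Step I: upper bound for $k\ge2$.** Take $x=1/M$ in Theorem 1(a) and drop the subscript $x$. Let $B=W/(x+W)$ and $b=\mathbb EB$. Then $g(x)=x/(1-b)$ and $f=(1-B)/(1-b)$. Also, (2) at $\omega=x$ gives $(1+v)x+a=g(x)$. Since $B\le M\min(W,1)$, Lemma 2 yields, for large $p$,
$$b\le C\alpha_k,\qquad v=\frac{\operatorname{Var}B}{(1-b)^2}\le C\beta_k,\qquad a\le g(x)-x\le C\alpha_k.\tag{5}$$

Because $x\Lambda_{ii}\le1$, we have $N_{ii}\le vV_{ii}$. As $N\succeq0$, it follows that
$$|N_{ij}|\le v\sqrt{V_{ii}V_{jj}}.\tag{6}$$
Because $V_{ii}\ge1/\Lambda_{ii}\ge x$, we also have
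$$V_{ii}\le K_{ii}\le(1+v)V_{ii}+a\le\frac{g(x)}xV_{ii}=\frac{V_{ii}}{1-b}.$$
Thus $s_{ij}=\{V_{ii}V_{jj}/(K_{ii}K_{jj})\}^{1/2}$ lies in $[1-b,1]$. Moreover,
$$\rho_{ij}(K)=(1+v)s_{ij}\,\rho_{ij}(V)+\frac{N_{ij}}{\sqrt{K_{ii}K_{jj}}}.$$
Hence $|\rho_{ij}(K)-\rho_{ij}(V)|\le b|\rho_{ij}(V)|+2v$, and (5) completes this case.

**Step II: upper bound for $k=1$.** Put $m=\ell_3+\dots+\ell_p$. If $m\ge\psi p/2$, apply Step I with $k=2$ and $\psi/2$ in place of $\psi$. Otherwise $\psi p/2\le\ell_2\le\ell_1\le p$, so
$$(1+pt)^{-1}e^{-mt/2}\le\phi(t)\le C(pt)^{-1}(1+mt)^{-1/2}.\tag{7}$$

We now use a separate tangent point for each variable. Let $b_i=\mathbb E\{W/(V_{ii}+W)\}$. Theorem 1(a) with $x=V_{ii}$ gives $K_{ii}\le g(V_{ii})=V_{ii}/(1-b_i)$. Suppose that all $b_i\le\varepsilon\le1/2$. Then $K-V\succeq0$ has diagonal entries at most $2\varepsilon V_{ii}$, so $|K_{ij}-V_{ij}|\le2\varepsilon\sqrt{V_{ii}V_{jj}}$. This gives $|\rho_{ij}(K)-\rho_{ij}(V)|\le4\varepsilon$. It remains to show that $b_i\le C/\log p$.

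If $m>\sqrt p$, use $V_{ii}\ge1/M$, $\int\phi\ge2/p$ and (7) to get
$$b_i\le Cm^{-1/2}\int_0^\infty\min(t,1)\,t^{-3/2}dt\le Cp^{-1/4}.$$

If $m\le\sqrt p$, let $P$ project onto the two leading eigenvectors of $\Lambda$. Then $P_{ii}\le\Lambda_{ii}/\ell_2\le1/2$ for large $p$. Consequently $V_{ii}\ge(1-P_{ii})/\ell_3\ge1/(2m)$, and $b_i\le\mathbb E\min(2mW,1)$. By (7),
$$\int_0^\infty\min(2mt,1)\phi(t)\,dt\le\frac Cp\int_0^\infty\frac{\min(2y,1)}{y\sqrt{1+y}}\,dy\le\frac Cp,$$
whereas
$$\int_0^{1/m}\phi(t)\,dt\ge\frac cp\log(1+p/m)\ge\frac{c\log p}p.$$
Taking the ratio gives $b_i\le C/\log p$.

**Step III: construction for the lower bounds.** Write $p-5=p_0+\dots+p_k$ with parts differing by at most one, and take
$$\Lambda=\operatorname{diag}\{A_2(1/2),\,A_3(1/2),\,A_{p_0}(\varrho),\dots,A_{p_k}(\varrho)\}.$$
This is a correlation matrix whose graph is a disjoint union of paths.

Keep $p$ fixed and let $\varrho\uparrow1$. The eigenvalues of $A_{p_l}(\varrho)$ tend to $p_l,0,\dots,0$. Since $\min_lp_l>\psi p$ for large $p$, we have $\Lambda\in\mathcal C_k$ when $\varrho$ is close to one.

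The first two blocks contribute to $\phi$ an integrable factor $\phi_0(t)\asymp(1+t)^{-5/2}$. By dominated convergence, $\phi$ tends in $L^1$ to $\phi_0(t)\prod_l(1+p_lt)^{-1/2}$. Hence $g$ converges pointwise, and the first two blocks of $K=g(V)$ converge. It therefore suffices to prove the lower bounds for the limiting $W$ and $g$, which we use from now on.

The limiting density $\pi$ satisfies
$$\pi(t)\asymp D^{-1}(1+pt)^{-(k+1)/2}\quad(0\le t\le1),\qquad D=\int_0^1(1+pt)^{-(k+1)/2}dt.$$
Indeed, the range $t>1$ contributes at most $C(1+p)^{-(k+1)/2}\le CD$ to the normalizing constant. The order of $D$ is $p^{-1/2}$ for $k=0$, $p^{-1}\log p$ for $k=1$, and $p^{-1}$ for $k\ge2$.

Let $\mathcal I=[1/2,1]$ if $k\le1$, and $\mathcal I=[1/p,1]$ otherwise. Direct integration gives
$$\int_{\mathcal I}t\,\pi(t)\,dt\ge c\alpha_k,\qquad\int_{\mathcal I}t^2\pi(t)\,dt\ge c\beta_k,\qquad\inf_{t\in\mathcal I}\mathbb P(W\le t/2)\ge c.\tag{8}$$

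**Step IV: the edge $(1,2)$.** The matrix $A_2(1/2)^{-1}$ has eigenvalue $2/3$ at $(1,1)^\top$ and eigenvalue $2$ at $(1,-1)^\top$. Hence $\rho_{12}(K)=(1-y)/(1+y)$, where $y=g(2/3)/g(2)\in(0,1)$. The value $\rho_{12}(V)$ is the same expression at $y=1/3$. By (8),
$$3y-1=\frac{\mathbb E\{2/(2+W)\}}{\mathbb E\{2/(2+3W)\}}-1\ge\mathbb E\frac{4W}{(2+W)(2+3W)}\ge c\alpha_k.$$
The derivative of $(1-y)/(1+y)$ is at most $-1/2$ on $[0,1]$. Thus $\rho_{12}(V)-\rho_{12}(K)\ge c\alpha_k$.

**Step V: the non-edge $(3,5)$.** The matrix $Q=A_3(1/2)^{-1}$ has $Q_{13}=0$ and $Q_{12}=Q_{23}=-2/3$. Its three eigenvalues are distinct and lie in $[1/3,3]$. Interpolate $g$ at these eigenvalues by a quadratic polynomial. The leading coefficient equals $g''(\omega)/2$ for some $\omega\in[1/3,3]$. Only the quadratic term contributes to the corner entry, so
$$K_{35}=g(Q)_{13}=\tfrac29\,g''(\omega).$$

In (3) we have $\mathbb EY\le3$ and $Y-Y'=YY'(W'-W)$. Also, $Y,Y'\ge1/4$ when $W,W'\le1$. Restricting the expectation to $W\in\mathcal I$ and $W'\le W/2$, we get from (8)
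$$-g''(\omega)\ge c\int_{\mathcal I}t^2\pi(t)\,\mathbb P(W\le t/2)\,dt\ge c\beta_k.$$
Finally, $K_{33}$ and $K_{55}$ are at most $g(3)\le4/\mathbb P(W\le1)\le C$. Hence $\rho_{35}(K)\ge c\beta_k$. ∎

#### 6.1.3 Proof of Theorem 3

(a) Concavity gives $\log(1+t\ell_j)\ge(\ell_j/L)\log(1+tL)$. Therefore
$$e^{-pt/2}\le\phi(t)\le(1+Lt)^{-p/(2L)}.$$
For $0\le j\le3$, both bounds integrate against $t^j$ to $j!\,(2/p)^{j+1}\{1+O(1/p)\}$. So $\kappa=1+O(1/p)$ and $\mathbb EW^j=j!\,(2/p)^j\{1+O(1/p)\}$. In particular, $\operatorname{Var}W=4p^{-2}+O(p^{-3})$.

Uniformly in $s=1/\omega\le L$,
$$\frac{\omega}{g(\omega)}=\mathbb E(1+sW)^{-1}=1-s\bar w+s^2\mathbb EW^2+O(s^3p^{-3}).$$
Taking reciprocals gives $g(\omega)=\omega+\bar w-s\operatorname{Var}W+O(p^{-3})$. Apply this to the eigenvalues of $V$ and divide by $\kappa$.

(b) By (1), $1/g$ is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function, so it has the form
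$$g(\omega)=c_0+c_1\omega+\int_{(0,\infty)}\frac{\omega}{\omega+t}\,\sigma(dt),$$
with $c_0,c_1\ge0$ and a positive measure $\sigma$ (Schilling, Song and Vondraček, 2012, Theorems 6.2 and 7.3). By (3), $\sigma\ne0$. The rest is the classical argument for functions of M-matrices (see Ando, 1980). For $i\ne j$,
$$K_{ij}=c_1V_{ij}-\int t\,[(V+tI)^{-1}]_{ij}\,\sigma(dt).$$
With $s=\|V\|_{\rm op}$, the matrix $sI-V$ has nonnegative entries, and
$$(V+tI)^{-1}=\sum_{l\ge0}(s+t)^{-l-1}(sI-V)^l.$$
The $(i,j)$ entry of this sum is positive if $i$ and $j$ are connected, and zero otherwise. Since $V_{ij}\le0$, the claim follows. ∎

#### 6.1.4 Proof of Theorem 7

Positivity follows from $S\succ0$. The ratio $J(K\mu_d)/J(V\mu_d)$ is the cosine of the angle between $K\mu_d$ and $V\mu_d$ in the inner product defined by $\Lambda$. The matrix $K-V$ commutes with $\Lambda$, and $0\preceq K-V\preceq\bar wI$. Hence the squared sine is at most
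$$\frac{\mu_d^\top(K-V)\Lambda(K-V)\mu_d}{\mu_d^\top V\mu_d}\le\bar w^2\,\frac{\mu_d^\top\Lambda\mu_d}{\mu_d^\top V\mu_d}\le\bar w^2\Big(\frac{\mu_d^\top\Lambda\mu_d}{\|\mu_d\|^2}\Big)^2\le(\bar wMs)^2.$$
The second inequality uses $\|\mu_d\|^4\le(\mu_d^\top\Lambda\mu_d)(\mu_d^\top V\mu_d)$, and the third uses $|\Lambda_{ij}|\le M$. Lemma 2 gives $\bar w\le C/p$. ∎

### 6.2 Appendix B: SCLIME and SGLASSO Proofs

**Lemma 3.** *Under Assumption 3, $\|p\hat S-pS\|_\infty=O_P(\epsilon_n)$, with constants depending only on $k,M,\psi,\zeta$.*

*Proof.* The matrix $\hat S$ is invariant under translation and scaling of the data. We may therefore assume that $\mu=0$ and $\mathbb E\|X\|^{-1}=1$. Put
$$U_i=U(X_i),\qquad Y_i=\sqrt p\,U_i,\qquad\nu_i=\|X_i\|^{-1},\qquad\tilde S=\frac1n\sum_iU_iU_i^\top.$$
We can write $Y_i=\sqrt{w_i}\,Z_i$, where $Z_i\sim N(0,\Lambda)$ and $w_i=p/\|Z_i\|^2$. Symbols without the index $i$ refer to a generic observation, and bars denote sample means.

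*Known centre.* Markov's inequality and (4) give
$$\mathbb P(w>y)\le e^{1/2}\phi(y/p)\le Cy^{-(k+1)/2}.$$
Since $k\ge6$, we have $\mathbb Ew^3\le C$. The coordinates $Z^{(j)}$ of $Z$ have variance at most $M$. Hölder's inequality and Gaussian moment bounds then give, for integers $s\ge1$,
$$\mathbb E\big[w^2|Z^{(j)}Z^{(l)}|^s\big]\le s!\,C^s,\qquad\mathbb E\|Y\|_\infty^4\le C\log^2p.\tag{9}$$

Let $\xi=wZ^{(j)}Z^{(l)}\mathbf 1\{w\le1/\epsilon_n\}$. By (9), $|\mathbb E\xi-pS_{jl}|\le C\epsilon_n$, and $\mathbb E|\xi|^s\le s!\,C^s\epsilon_n^{2-s}$ for $s\ge2$. Bernstein's inequality gives
$$|\bar\xi-\mathbb E\xi|\le C\Big\{\sqrt{\frac yn}+\frac y{n\epsilon_n}\Big\}$$
with probability at least $1-2e^{-y}$. Take $y=3\log p$ and a union bound over $j,l$. The truncation affects some observation with probability at most $Cn\epsilon_n^{(k+1)/2}$, which tends to zero by Assumption 3. Hence
$$\|p\tilde S-pS\|_\infty=O_P(\epsilon_n),\qquad\max_jp\tilde S_{jj}=O_P(1).\tag{10}$$

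The $Y_i$ are symmetric. Inserting independent random signs and applying Hoeffding's inequality conditionally, we obtain from (10) that $\|\bar Y\|_\infty=O_P(\epsilon_n)$.

*The spatial median.* Let $\eta=\|\Lambda^{1/2}u\|$, so that $\|X\|=r\eta$ and $\mathbb E\eta^2=1$. The variable $\|Z\|^2$ is $\eta^2$ times an independent $\chi_p^2$ variable. Jensen's inequality thus gives $\mathbb E\eta^{-1}\ge1$ and $\mathbb E\eta^{-4}\le\mathbb Ew^2\le C$. It follows that $c\le\mathbb Er^{-1}\le1$ and $\mathbb E\nu^4\le C$. The Paley–Zygmund inequality gives $\mathbb P(r\le C)\ge c$.

For real $a,b$ we have $\sqrt{a^2+b^2}-a\ge b^2/(2\sqrt{a^2+b^2})$. Decomposing $X_i-m$ along $U_i$ and its orthogonal complement yields, for $\|m\|\le1$,
$$\frac1n\sum_i(\|X_i-m\|-\|X_i\|)\ge-\bar U^\top m+\frac12m^\top Hm,\qquad H=\frac1n\sum_i\frac{I-U_iU_i^\top}{1+\|X_i\|}.\tag{11}$$
Each summand of $H$ is a bounded multiple of $I$ minus a matrix of Frobenius norm at most one. So $\|H-\mathbb EH\|_{\rm op}=O_P(n^{-1/2})$.

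For a unit vector $e$, put $D=1-(e^\top U)^2\in[0,1]$. Since $\mathbb E\|Z\|^4\le3p^2$,
$$\psi p\le p-e^\top\Lambda e=\mathbb E[D\|Z\|^2]\le(3p^2\,\mathbb ED)^{1/2}.$$
Thus $\mathbb ED\ge\psi^2/3$, and Markov's inequality gives $\mathbb E[D\,\mathbf 1\{\eta^2\le6/\psi^2\}]\ge\psi^2/6$. As $r$ is independent of $(D,\eta)$, we conclude that $\mathbb EH\succeq cI$. Also, $\mathbb E\|\bar U\|^2=1/n$. Convexity and (11) now give $\|\hat\mu\|=O_P(n^{-1/2})$.

*Estimated centre.* We have $\max_i\nu_i=O_P(n^{1/4})$. With probability tending to one, $\max_i\nu_i\|\hat\mu\|\le1/2$, and we work on this event. Put
$$\hat\nu_i=\|X_i-\hat\mu\|^{-1},\qquad d_i=\hat\nu_i/\nu_i-1,\qquad\hat Y_i=\sqrt p\,U(X_i-\hat\mu).$$
Then $|d_i|\le2\nu_i\|\hat\mu\|$, $\ \tfrac23\nu_i\le\hat\nu_i\le2\nu_i$, and
$$\hat Y_i-Y_i=d_iY_i-\hat\nu_i\sqrt p\,\hat\mu.\tag{12}$$
By (9) and the Cauchy–Schwarz inequality, $\mathbb E[\nu^2\|Y\|_\infty^2]\le C\log p$. Therefore
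$$\Delta^2:=\frac1n\sum_id_i^2\|Y_i\|_\infty^2=O_P(\epsilon_n^2).$$

Since $\hat\mu$ is not a data point, $\sum_i\hat Y_i=0$. Averaging (12) gives
$$\tfrac23\bar\nu\sqrt p\,\|\hat\mu\|_\infty\le\|\bar Y\|_\infty+\Delta.$$
As $\bar\nu\to1$ in probability, $\sqrt p\,\|\hat\mu\|_\infty=O_P(\epsilon_n)$. Using (12) again,
$$\max_j\frac1n\sum_i(\hat Y_{ij}-Y_{ij})^2\le2\Delta^2+8p\|\hat\mu\|_\infty^2\,\frac1n\sum_i\nu_i^2=O_P(\epsilon_n^2).$$
The Cauchy–Schwarz inequality and (10) give $\|p\hat S-p\tilde S\|_\infty=O_P(\epsilon_n)$. Combining this with (10) proves the lemma. ∎

In the remaining proofs, write $K_0=(pS)^{-1}$. We work on the event $\|p\hat S-pS\|_\infty\le C\epsilon_n$, which has probability at least $1-\delta$ for large $n$.

With $x=1/M$, define $c_*=(1+v_x)/\kappa$, $a_*=a_x/\kappa$ and $V_*=c_*V+a_*I$. Lemma 2 and (5) give $c_*\in[c,C]$ and $a_*\le C/p$. If $\ell_1$ is bounded, Theorem 3(a) also gives $c_*=1+O(1/p)$. Note that $T\ge1/\ell_p\ge1$ and $V_{ii}\le T$. By (5) and (6),
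$$\|K_0-V_*\|_\infty\le CTp^{-2},\qquad\|K_0-V_*\|_{L_1}\le CT/p.\tag{13}$$

#### 6.2.1 Proof of Theorems 4 and 6

We apply the argument of Cai, Liu and Luo (2011) with the dense matrix $K_0$ as the target. By (13), $\|K_0\|_{L_1}\le CT$. Choose $C_0$ so that $\lambda_n\ge\|K_0\|_{L_1}\|p\hat S-pS\|_\infty$. Then $K_0$ is feasible.

The program separates over columns. So the $j$th column $\theta_j$ of a solution satisfies $\|\theta_j\|_1\le\|K_0e_j\|_1$, and hence $\|pS\theta_j-e_j\|_\infty\le2\lambda_n$. Therefore
$$\|\theta_j-K_0e_j\|_\infty=\|K_0(pS\theta_j-e_j)\|_\infty\le CT\lambda_n.$$
Symmetrization preserves this entrywise bound and the bound on the column norms. With (13), we obtain $\|\hat V_{\rm SCLIME}-V_*\|_\infty\le t_n$. This is the first claim of Theorem 4. Theorem 6 follows because $(V_*)_{ij}=c_*V_{ij}$ for $i\ne j$.

Let $y$ and $\hat y$ be the $j$th columns of $V_*$ and $\hat V_{\rm SCLIME}$, and put $A=\{i:|y_i|>t_n\}$. By (13), $\|\hat y\|_1\le\|y\|_1+CT/p$. The triangle inequality then gives
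$$\|\hat y-y\|_1\le2\|(\hat y-y)_A\|_1+2\|y_{A^c}\|_1+\frac{CT}p\le2t_n^{1-q}\sum_i|y_i|^q+\frac{CT}p.$$
Since $V_{jj}\ge1/M$, we have $|y_i|\le C|V_{ij}|$ for every $i$. The sum is thus at most $Cs_0$. Adding $a_*\le C/p$ proves the second claim. ∎

#### 6.2.2 Proof of Theorem 5

**Step I: distance to $K_0$.** Write $\hat V=\hat V_{\rm SGLASSO}$ and $\Delta=\hat V-K_0$. Choose $C_0$ so that $\lambda_n\ge\|p\hat S-pS\|_\infty$. The optimality condition is $\hat V^{-1}=p\hat S+\lambda_nG$ for some $G\in\partial\|\hat V\|_1$. Hence
$$\mathcal L_0:=\mathcal L(\hat V,K_0)=\operatorname{tr}\{\Delta(K_0^{-1}-\hat V^{-1})\}\le\lambda_n(\|\Delta\|_1+\|K_0\|_1-\|\hat V\|_1).$$
Entry $(i,j)$ contributes at most $2\min\{|\Delta_{ij}|,|(K_0)_{ij}|\}$ to the bracket. Let $F$ equal $\operatorname{sgn}\Delta$ on the support of $V$ and zero elsewhere. Then $\|F\|_{\rm op}\le d$ and $\|F\|_F^2\le pd$. Using (13) off the support,
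$$\mathcal L_0\le2\lambda_n\operatorname{tr}(\Delta F)+CT\lambda_n.$$

Let $1+y_l>0$ be the eigenvalues of $K_0^{-1/2}\hat VK_0^{-1/2}$. Let $z_l$ be the diagonal entries of $2\lambda_nK_0^{1/2}FK_0^{1/2}$ in the corresponding eigenbasis. Then
$$\mathcal L_0=\sum_l\frac{y_l^2}{1+y_l},\qquad2\lambda_n\operatorname{tr}(\Delta F)=\sum_ly_lz_l.$$
By (13), $\|K_0\|_{\rm op}\le CT$. So $\sum_lz_l^2\le CT^2\lambda_n^2pd$, and $|z_l|\le CT\lambda_nd\le1/4$ for large $n$.

For $y>-1$ and $|z|\le1/4$, we have
$$yz\le\frac{y^2}{2(1+y)}+z^2.$$
Indeed, the fraction is at least $y^2/4$ when $y\le1$ and at least $y/4$ when $y>1$. It follows that
$$\mathcal L_0\le C(T^2\lambda_n^2pd+T\lambda_n)\le C(T^2\lambda_n^2pd+1/p).$$

**Step II: passage to $V'=V/\kappa$.** By Theorem 1(b), the eigenvalues of $K_0V'^{-1}$ lie in the intervals $[1,1+\bar w\ell_j]$. Lemma 2 gives $\bar w\le C/p$. Therefore
$$\|K_0^{1/2}V'^{-1/2}\|_{\rm op}\le C,\qquad\mathcal L(K_0,V')\le Cp^{-2}\operatorname{tr}\Lambda^2\le C.$$
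Also, $\|\hat V^{-1/2}K_0^{1/2}\|_{\rm op}^2=\max_l(1+y_l)^{-1}\le2+\mathcal L_0$.

Use the identity $\mathcal L(A,B)=\|A^{-1/2}(A-B)B^{-1/2}\|_F^2$, and split $\hat V-V'=\Delta+(K_0-V')$. This gives
$$\mathcal L(\hat V,V')\le C\mathcal L_0+2(2+\mathcal L_0)\mathcal L(K_0,V')\le C(\mathcal L_0+p^{-2}\operatorname{tr}\Lambda^2).$$
Since $\operatorname{tr}\Lambda^2\ge p$, the term $1/p$ from Step I is absorbed. Dividing by $p$ completes the proof. ∎
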